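\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Correlated Verification in LLM Harnesses:\\
A Capacity Law, Sharp Constants, and Exact Exponents}
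\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated verifier calls on one candidate answer give correlated verdicts. \citet{han2026} showed that a cascade demanding $k$ acceptances then eventually helps, plateaus, or harms, according to two tail exponents. That trichotomy concerns one decision rule, one verifier family, and power-law tails. This note removes all three restrictions. Each candidate carries a latent vector of acceptance rates for $d$ families, and a harness may generate, verify, revisit and stop adaptively. We prove: (i) for \emph{arbitrary} latent laws, the least expected cost of coming within $\delta$ of the reliability ceiling is given by a capacity in the Hellinger metric, up to absolute factors in $\delta$ and a factor $d$ times a logarithm in cost; (ii) for one family with Beta latents, the optimal rate in each regime of the trichotomy. In the first two regimes we obtain the sharp constant when the tail exponent $b_\beta$ is at least $1$, and in the helpful regime the all-accept rule loses exactly the factor $\Gamma(1+b_\alpha)/\Gamma(1+b_\beta)^{b_\alpha/b_\beta}$. In the harmful regime the ceiling is approached at rate $\Theta(1/B)$ in the budget $B$; (iii) for dependent families with exponential-type logit tails, the optimal error is $B^{-\gamma+o(1)}$ with an explicit $\gamma$; (iv) for the shared-plus-family model left open by Han, with Laplace factors of rate at least $1$, $\gamma$ has a closed form. It can be arbitrarily large even when every deep all-accept cascade has reliability tending to zero.
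\end{abstract}

\section{Introduction}\label{sec:intro}

A generate--verify--retry harness spends calls to reduce the chance of returning a wrong answer. If verdicts are independent given correctness, the Odds Law of \citet{aksu2026} makes the log-odds $\ell_k$ linear in the number $k$ of accepting gates. That work asks for a tight theory under partial correlation. \citet{han2026} took up the question by giving each candidate a latent acceptance rate, with law $G$ on wrong answers and $H$ on correct ones. If their densities behave like $(1-x)^{b_\alpha-1}$ and $(1-x)^{b_\beta-1}$ near $1$, Han's main theorem \citep[Thm.~4.1]{han2026} states that
\begin{equation}\label{eq:han}
\ell_k=\mathrm{const}+(b_\alpha-b_\beta)\ln k+o(1).
\end{equation}
Deep cascades therefore help, plateau or harm with the sign of $b_\alpha-b_\beta$. The one-sided versions are a polynomial failure law and a blind-spot ceiling \citep[Thms.~3.5, 3.6]{han2026}.

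Equation~\eqref{eq:han} evaluates a particular rule, so it cannot tell whether a plateau or a collapse is caused by the verifier or by the demand for unanimity. It also needs a scalar latent, which rules out mixing verifier families; Han names the vector case as the next problem. Later analyses of candidate-dependent acceptance rates treat majority rules and fixed batches of checks \citep{iyengar2026,zhao2026}. To our knowledge, none of them bounds what an arbitrary harness can achieve.

We give such a bound, together with harnesses that match it. The results are as follows.

\begin{enumerate}\itemsep2pt
\item \textbf{A capacity law for arbitrary latents} (\S\ref{sec:general}). Theorem~\ref{thm:main}, our main result, bounds the optimal cost from both sides by one geometric functional of $(G,H)$. It is non-asymptotic and holds for all laws on $[0,1]^d$, including laws with atoms or singular parts.
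\item \textbf{The optimal form of the trichotomy} (\S\ref{sec:scalar}). Han's one-sided polynomial law is optimal among all harnesses, constant included. With false rejections, unanimity has the right order in the helpful and plateau regimes but the wrong constant when $b_\beta\ge1$, and we find the right one. In the harmful regime the optimal harness converges to its ceiling at rate $1/B$.
\item \textbf{The exact exponent for several families} (\S\ref{sec:vector}). We extend the leading term of \eqref{eq:han} to dependent families and unequal depths. We then compute the exponent of the optimal error over all adaptive harnesses.
\item \textbf{An unbounded separation} (\S\ref{sec:vector}). In the rank-one model proposed by Han, two families can yield error $B^{-\gamma+o(1)}$ for any prescribed $\gamma>0$, although the error stays bounded away from zero for either family alone and for all cascades that require unanimity.
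\end{enumerate}

The common principle is that locating a candidate's latent vector to Hellinger accuracy $r$ costs about $r^{-2}$ calls per family, and no harness can do much better than pay that price where it needs the accuracy.

\section{Setup}\label{sec:setup}

\paragraph{Candidates and families.}
A candidate has a label $C\in\{0,1\}$, with $p_0=\Prob(C{=}1)\in(0,1)$ and $q_0=1-p_0$, and a latent vector $\theta\in[0,1]^d$. The law of $\theta$ is $G$ if $C=0$ and $H$ if $C=1$. We write $\mu=p_0H+q_0G$, and $\|\cdot\|$ is the maximum norm.

\begin{assumption}[Vector latent]\label{ass:model}
Candidates are i.i.d. Given all labels and latents, verifier calls are independent, and a call to family $i$ accepts a candidate with probability $\theta_i$.
\end{assumption}

For $d=1$ this is Han's model. The coordinates of $\theta$ may be dependent in any way.

\paragraph{Harnesses.}
At each step a \emph{harness} uses its past observations and a random seed to choose one of three actions. It may generate a candidate, at cost $g\ge1$. It may call any family on any candidate generated so far, at cost $1$. Or it may stop and return one of those candidates. Its \emph{cost} $B$ is the expected total, and its \emph{error} $\eps$ is the probability that the returned candidate is wrong. Put
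\[
\eps_\infty=\essinf_{\mu}\Prob(C{=}0\mid\theta),\qquad
\psi(\theta)=\Prob(C{=}0\mid\theta)-\eps_\infty,\qquad d\nu=\psi\,d\mu .
\]
The \emph{excess} of a harness is $\eps-\eps_\infty$. Let $\eps^*(B)$ and $\delta^*(B)$ be the infimal error and excess at cost at most $B$. Let $B^*(\delta)$ be the infimal cost at excess at most $\delta$.

\paragraph{Tests.}
A \emph{test} is a randomized sequential procedure that calls verifiers on a single candidate and then passes or discards it. Write $\phi(\theta)$ for its pass probability, $\tau(\theta)\in[0,\infty]$ for its expected number of calls, and $A=\int\phi\,d\mu$. The next lemma shows that interleaving and revisiting candidates gain nothing. Reductions of this kind are familiar from coin problems \citep{lai2011,ck2014,lv2021}.

\begin{lemma}[Retry loops suffice]\label{lem:retry}
The pairs (cost, excess) of finite-cost harnesses are exactly the pairs
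\begin{equation}\label{eq:retry}
B=\frac{g+\int\tau\,d\mu}{A},\qquad \delta=\frac{\int\phi\,d\nu}{A}
\end{equation}
arising from tests with $A>0$ and $\int\tau\,d\mu<\infty$.
\end{lemma}

\begin{proof}
Applying a test to fresh candidates until one passes gives \eqref{eq:retry}, by Wald's identity and Bayes' rule.

Conversely, suppose a harness generates $N$ candidates, so $1\le\E N<\infty$. Define a test as follows. Draw $n$ with probability $\Prob(N\ge n)/\E N$. Simulate the harness up to its $n$th generation, conditionally on $N\ge n$; this history does not involve the $n$th candidate. Continue with the real candidate in position $n$, simulating all other candidates and their verdicts. Pass if the harness returns candidate $n$, and discard otherwise. Summing over $n$ gives $A=1/\E N$ and $\int\tau\,d\mu=\E[\text{calls}]/\E N$, and a wrong candidate is drawn and passed with probability $\eps/\E N$. These are the identities \eqref{eq:retry}.
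\end{proof}

\section{General theory: sensitivity, capacity, ceiling}\label{sec:general}

Give the cube the metric
\[
\rho(\theta,\theta')=\max_i h(\theta_i,\theta_i'),\qquad
h(s,t)^2=(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2 .
\]
A test that makes few calls at $\theta$ must treat nearby latents almost as it treats $\theta$.

\begin{lemma}[Sensitivity]\label{lem:sens}
For every test and all $\theta,\theta'$ with $\tau(\theta)<\infty$,
\[
|\phi(\theta)-\phi(\theta')|\le\tau(\theta)\,\|\theta-\theta'\|,
\qquad
\big|\sqrt{\phi(\theta)}-\sqrt{\phi(\theta')}\big|\le2\sqrt{\tau(\theta)}\,\rho(\theta,\theta').
\]
\end{lemma}

The second inequality is a form of Hellinger subadditivity (\citealp{jayram2009}; \citealp[Lemma~D.2]{foster2024}). Appendix~\ref{app:sens} gives a direct proof.

Let $S,R\subseteq[0,1]^d$ be closed, with $\mu(S)>0$. Think of $S$ as the latents to be passed and $R$ as those to be discarded. With $\rho(\theta,\emptyset)=\infty$, define
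\[
D(\theta)=\rho(\theta,S)+\rho(\theta,R),\qquad
K(S,R)=\frac{g+\int D^{-2}\,d\mu}{\mu(S)} .
\]
Up to a constant, $D(\theta)$ is the accuracy at which one of the two sets can be ruled out. The \emph{capacity} is
\begin{equation}\label{eq:cap}
\cK(\delta)=\inf\big\{K(S,R):\ \nu(R^c)\le\delta\,\mu(S)\big\}.
\end{equation}
It involves only sets and distances, with no policies or verdict sequences.

\begin{theorem}[Capacity law]\label{thm:main}
Let $G,H$ be any laws on $[0,1]^d$ and let $0<\delta\le1$. Then $\cK(\delta)<\infty$, and
\begin{align}
\cK(16\delta)&\le64\,B^*(\delta)\,\ln\big(2B^*(\delta)\big),\label{eq:lower}\\
B^*(3\delta)&\le136\,d\,\cK(\delta)\,\ln\frac{70\,d\,\cK(\delta)}{\delta}.\label{eq:upper}
\end{align}
In particular, for $0<\gamma<\infty$, we have $\delta^*(B)=B^{-\gamma+o(1)}$ if and only if $\cK(\delta)=\delta^{-1/\gamma+o(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For \eqref{eq:lower}, we take $S$ and $R$ to be level sets of the pass probability of a given harness. For \eqref{eq:upper}, we call the families in turn until a confidence ball for $\theta$ misses $S$ or misses $R$.

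\begin{remark}[The Odds Law case]
The logarithm in \eqref{eq:upper} cannot be dropped. If $G$ and $H$ are distinct point masses in $(0,1)$, taking $S$ and $R$ to be the two points shows that $\cK$ is bounded. Yet $B^*(\delta)\gtrsim\ln(1/\delta)$, by \eqref{eq:retry} and Wald's lower bound on expected sample size \citep{wald1945}.
\end{remark}

\begin{corollary}[Ceiling for all harnesses]\label{cor:ceiling}
The supremum of the reliabilities of finite-cost harnesses is $1-\eps_\infty$. Its log-odds exceed the prior log-odds by $\ln\esssup_G(dH/dG)$, read as $\infty$ unless $H\ll G$.
\end{corollary}

\begin{proof}
The excess is nonnegative by \eqref{eq:retry}, and can be made arbitrarily small by \eqref{eq:upper}. The second statement is Bayes' rule.
\end{proof}

For $d=1$ and $H$ concentrated at $1$, the gain is $-\ln G(\{1\})$, which is Han's blind-spot ceiling.

\section{One family: the optimal form of the trichotomy}\label{sec:scalar}

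In this section $d=1$, and we remove the logarithmic slack of Theorem~\ref{thm:main}. We begin with a verifier that never rejects a correct answer.

\begin{proposition}[The one-sided law is optimal]\label{prop:onesided}
Let $H$ be concentrated at $1$ and put $m_t=\int\theta^t\,dG$. Every harness of cost $B<\infty$ and error $\eps<1$ satisfies
\[
\frac{\eps}{1-\eps}\ge\frac{q_0}{p_0}\,m_{B/(1-\eps)} .
\]
If $G$ has density $\sim c(1-\theta)^{b-1}$ at $1$, then $\eps^*(B)\sim\frac{q_0}{p_0}c\,\Gamma(b)B^{-b}$.
\end{proposition}

\begin{proof}
Take the test of Lemma~\ref{lem:retry} and feed it only acceptances. Let $T$ be its number of calls and $X$ the indicator that it passes; both are functions of the seed. Then
\[
(1-\eps)A=p_0\E X,\qquad BA\ge p_0\E[XT],\qquad \eps A\ge q_0\E[Xm_T].
\]
The map $t\mapsto m_t$ is convex and nonincreasing, so Jensen's inequality given $X=1$ proves the bound. Under the tail condition, $m_t\sim c\Gamma(b)t^{-b}$. The depth-$k$ cascade, stopped at the first rejection, has cost $(g+p_0k+q_0\sum_{j<k}m_j)/(p_0+q_0m_k)\sim k$ and error $\sim\frac{q_0}{p_0}m_k$, which matches the bound.
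\end{proof}

With false rejections, the answer depends on where $\psi$ vanishes. Write $u=1-\theta$. Let $\delta_{\rm all}(B)$ be the excess of the deepest all-accept cascade of cost at most $B$, where a candidate is dropped at its first rejection.

\begin{theorem}[Best candidates at the endpoint]\label{thm:endpoint}
Suppose that near $u=0$ the law $\mu$ has a density $\sim cu^{b-1}$ and $\psi\sim\kappa u^\Delta$, with $b,c,\kappa,\Delta>0$. Suppose also that $\psi$ is bounded away from $0$ on $\{u\ge u_0\}$ for each $u_0>0$. Put
\[
x_B=\Big(\frac{b\,(g+\int u^{-1}d\mu)}{cB}\Big)^{1/b}\ \ (b>1),\qquad
x_B=\frac{\ln B}{B}\ \ (b=1),\qquad
x_B=\frac1B\ \ (b<1).
\]
Then $\delta^*(B)\asymp\delta_{\rm all}(B)\asymp x_B^\Delta$ as $B\to\infty$. If $b\ge1$, then moreover
\[
\delta^*(B)\sim\frac{\kappa b}{b+\Delta}\,x_B^{\Delta},
\qquad
\frac{\delta_{\rm all}(B)}{\delta^*(B)}\longrightarrow\frac{\Gamma(1+b+\Delta)}{\Gamma(1+b)^{1+\Delta/b}}>1 .
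\]
\end{theorem}

See Appendix~\ref{app:endpoint} for the proof. The optimal test asks for a short unbroken run of acceptances and then audits the rare survivors at length, tolerating some rejections. We borrow this two-stage design from \citet{bp2013}, who used it for cumulative regret in bandits.

\begin{theorem}[Best candidates in the interior]\label{thm:interior}
Suppose $\mu$ has a density bounded away from $0$ and $\infty$ near some $\theta^*\in(0,1)$, and $\psi(\theta)\asymp(\theta-\theta^*)^2$ on $[0,1]$. Then $\delta^*(B)\asymp1/B$.
\end{theorem}

This is proved in Appendix~\ref{app:interior}. The two theorems cover all three of Han's regimes.

\begin{corollary}[Optimal trichotomy]\label{cor:beta}
Let $G=\mathrm{Beta}(a_\alpha,b_\alpha)$ and $H=\mathrm{Beta}(a_\beta,b_\beta)$ with $a_\beta>a_\alpha$. Then Table~\ref{tab:tri} holds, with $b=b_\beta$ in the definition of $x_B$. In regime (i) with $b_\beta\ge1$, the all-accept error exceeds the optimal error by the asymptotic factor $\Gamma(1+b_\alpha)/\Gamma(1+b_\beta)^{b_\alpha/b_\beta}$.
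\end{corollary}

\begin{proof}
We have $dH/dG\propto\theta^{a_\beta-a_\alpha}(1-\theta)^{b_\beta-b_\alpha}$. In regimes (i) and (ii) this is strictly increasing, and Theorem~\ref{thm:endpoint} applies with $\Delta=b_\alpha-b_\beta$ and $\Delta=1$ respectively. In regime (iii) its logarithm has negative second derivative and a maximum at
\[
\theta^*=\frac{a_\beta-a_\alpha}{a_\beta-a_\alpha+b_\beta-b_\alpha},
\]
so Theorem~\ref{thm:interior} applies. The ceilings come from Corollary~\ref{cor:ceiling} and the all-accept limits from \eqref{eq:han}.
\end{proof}

In regimes (ii) and (iii), the condition $a_\beta>a_\alpha$ holds automatically if the first gate helps.

\begin{table}[t]
\centering
\caption{Han's three regimes under unanimity and under the optimal harness.}
\label{tab:tri}
\begin{tabular}{llll}
\toprule
regime & all-accept reliability & optimal ceiling $1-\eps_\infty$ & order of $\delta^*(B)$\\
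\midrule
(i) $b_\alpha>b_\beta$ & tends to $1$ & $1$ & $x_B^{\,b_\alpha-b_\beta}$\\
(ii) $b_\alpha=b_\beta$ & tends to a plateau & the same plateau & $x_B$\\
(iii) $b_\alpha<b_\beta$ & tends to $0$ & $\Prob(C{=}1\mid\theta=\theta^*)$ & $1/B$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Numerical examples.}
For $G=\mathrm{Beta}(2,5)$ and $H=\mathrm{Beta}(5,2)$, unanimity asymptotically returns $120/2^{5/2}\approx21$ times as many wrong answers as the optimal harness of the same cost. Han's harmful example has $p_0=0.5$, $G=\mathrm{Beta}(0.7,1.63)$ and $H=\mathrm{Beta}(8,4)$, and its all-accept reliability peaks at $0.787$. There $\theta^*\approx0.755$ and $\max dH/dG\approx5.93$. The same verifier therefore supports a ceiling of about $0.856$, approached at rate $1/B$.

\section{Several families: the exact reliability exponent}\label{sec:vector}

Let $Z_i=\ln\frac{\theta_i}{1-\theta_i}$. A subscript $c=\alpha$ refers to wrong answers and $c=\beta$ to correct ones.

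\begin{assumption}[Joint tails]\label{ass:tails}
Under $G$ and $H$, the vector $Z$ has positive continuous densities $f_\alpha$ and $f_\beta$ on $\Rd$, with
\[
\ln f_c(z)=-I_c(z)+o(\|z\|)\qquad(\|z\|\to\infty).
\]
Each $I_c$ is continuous, positive off the origin, and satisfies $I_c(tz)=tI_c(z)$ for $t\ge0$.
\end{assumption}

This is the gauge-function description of joint tails from extreme value theory \citep{nw2022}. For $d=1$ it includes $\mathrm{Beta}(a,b)$, whose gauge is $\max(bz,-az)$. We first record what happens under unanimity.

\begin{proposition}[Heterogeneous cascades]\label{prop:hetero}
Fix a nonzero $y\in[0,\infty)^d$. Call family $i$ a total of $\lceil k^{y_i}\rceil$ times if $y_i>0$, and not at all otherwise. Under Assumption~\ref{ass:tails}, a candidate of class $c$ is accepted by every call with probability $k^{-b_c(y)+o(1)}$, where
\[
b_c(y)=\min\{I_c(z):\ z_i\ge y_i\text{ whenever }y_i>0\}.
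\]
Hence $\ell_k=(b_\alpha(y)-b_\beta(y)+o(1))\ln k$.
\end{proposition}

The proof is in Appendix~\ref{app:hetero}. To describe the optimum, let $[z]_s$ be $z$ with each coordinate clipped to $[-s,s]$, and set
\[
Q_s(x)=\{z:[z]_s=[x]_s\},\qquad J_c(x,s)=\min_{Q_s(x)}I_c,\qquad J=\min(J_\alpha,J_\beta).
\]
The cells $Q_s(x)$ shrink as $s$ grows, starting from $Q_0(x)=\Rd$. They appear because about $e^s$ calls resolve a logit only when it lies in $[-s,s]$. Define the \emph{evidence} and the \emph{price} of a profile $x$ by
\[
E(x)=J_\alpha(x,1)-J(x,1),\qquad
P(x)=\sup_{0\le s\le1}\big\{s+J(x,1)-J(x,s)\big\}.
\]
For each candidate returned at depth $k$, about $k^{J(x,1)-J(x,s)}$ candidates are carried to depth $k^s$. The price is the exponent of the most expensive such stage. Both functions depend only on $[x]_1$; also $E$ is bounded and $P\ge1$.

\begin{theorem}[Optimal exponent]\label{thm:exponent}
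Under Assumption~\ref{ass:tails},
\[
\eps^*(B)=B^{-\gamma+o(1)},\qquad \gamma=\sup_{x\in[-1,1]^d}\frac{E(x)}{P(x)} .
\]
Moreover, $\gamma>0$ if and only if $I_\alpha(z)>I_\beta(z)$ for some $z$.
\end{theorem}

Appendix~\ref{app:exponent} proves this by evaluating the capacity. One direction in which wrong answers have the thinner tail is enough for polynomial reliability, and that direction need not be the unanimous one.

\begin{corollary}[Steep tails]\label{cor:steep}
If $I_\alpha(z),I_\beta(z)\ge\|z\|$ for all $z$, then $\gamma=(r-1)_+$, where $r=\max_{z\ne0}I_\alpha(z)/I_\beta(z)$.
\end{corollary}

\begin{proof}
From $J_\alpha\le rJ_\beta$ we get $E(x)\le(r-1)_+J(x,1)$, and $s=0$ gives $P(x)\ge J(x,1)$. Conversely, let $r>1$ and take a maximizer $x$ with $\|x\|=1-\eta$. Then $Q_1(x)=\{x\}$, so $E(x)=(r-1)I_\beta(x)$. Since $J(x,s)\ge\min(s,1-\eta)$, we have $P(x)\le I_\beta(x)+\eta$. Let $\eta\downarrow0$.
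\end{proof}

\paragraph{The shared-plus-family model.}
\citet[\S5]{han2026} proposes the model $Z_i=u+v_i$, with a shared factor $u$ and family-specific factors $v_i$. In class $c$, take these to be independent Laplace variables with arbitrary centres, with rate $\lambda_c$ for $u$ and rate $\chi_c$ for each $v_i$.

\begin{corollary}[Rank-one model]\label{cor:rankone}
Let $d\ge2$.
\begin{enumerate}\itemsep1pt
\item[(a)] The cascade with equal depths has tail exponents $b_c=\min(\lambda_c,d\chi_c)$.
\item[(b)] If all four rates are at least $1$, then
\[
\gamma=\Big(\max\Big\{\frac{\min(\lambda_\alpha,d\chi_\alpha)}{\lambda_\beta},\ \frac{\chi_\alpha}{\chi_\beta}\Big\}-1\Big)_+ .
\]
\item[(c)] If $\lambda_\alpha<\min(\lambda_\beta,\chi_\beta)$, the reliability of an all-accept cascade tends to $0$ as its total depth grows, however the calls are divided among families.
\end{enumerate}
\end{corollary}

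\begin{proof}
Up to bounded factors, $f_c(z)$ equals $\int e^{-F(u)}du$ with $F(u)=\lambda_c|u|+\chi_c\sum_i|z_i-u|$. The function $F$ is Lipschitz and $F(u)\ge\lambda_c|u|$. So the integral lies between constant multiples of $e^{-\min F}$ and $(1+\min F)e^{-\min F}$, and Assumption~\ref{ass:tails} holds with $I_c(z)=\min F$.

Let $\ind$ be the all-ones vector and $\mathbf e_i$ the coordinate vectors. Minimizing first over $z$ and then over $u$ gives $b_c(\ind)=\min(\lambda_c,d\chi_c)$ and $b_c(\mathbf e_i)=\min(\lambda_c,\chi_c)$. This proves (a).

The function $I_c$ is the norm whose unit ball is the convex hull of $\pm\ind/\lambda_c$ and the $\pm\mathbf e_i/\chi_c$. Hence $\max I_\alpha/I_\beta$ is the larger of $I_\alpha(\ind)/\lambda_\beta$ and $I_\alpha(\mathbf e_1)/\chi_\beta$. Here $I_\alpha(\ind)=\min(\lambda_\alpha,d\chi_\alpha)$, and $I_\alpha(\mathbf e_1)=\chi_\alpha$ because $d\ge2$. Rates of at least $1$ give $F(u)\ge|u|+|z_i-u|\ge|z_i|$, so Corollary~\ref{cor:steep} yields (b).

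For (c), let $k$ be the largest number of calls to any one family. By Proposition~\ref{prop:hetero} and monotonicity in the depths, a wrong answer survives with probability at least $k^{-\lambda_\alpha-o(1)}$. A correct one survives with probability at most $k^{-\min(\lambda_\beta,\chi_\beta)+o(1)}$.
\end{proof}

Part (a) confirms Han's expectation that extra families raise the tail exponent, but only until $d\chi_c$ reaches the shared rate $\lambda_c$.

\paragraph{How much can unanimity lose?}
Fix any $\gamma_0>0$ and take $d=2$, $\lambda_\alpha=1$, $\lambda_\beta=\chi_\beta=2$, $\chi_\alpha=2(1+\gamma_0)$. One family alone has gauges $|z|$ and $2|z|$. Its likelihood ratio is then bounded, so by Corollary~\ref{cor:ceiling} it has a positive error floor under every policy. By (c), all-accept cascades over both families also have a positive error floor. By (b), the optimal error is $B^{-\gamma_0+o(1)}$.

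In this example, long joint agreement points to the shared blind spot. The optimal harness instead returns candidates that one family almost always accepts while the other gives mixed verdicts.

\section{Related work}\label{sec:related}

\paragraph{Correlated verification.}
The closest work is \citet{han2026}, from which we take the latent model and the moment asymptotics of the all-accept rule. Han builds on \citet{aksu2026} and on the treatment of voting in \citet{liu2026}. Since then, \citet{iyengar2026} has used a scalar propensity to determine when majority re-verification lowers precision, and plans over a grid of fixed configurations. \citet{zhao2026} account for the cost and error of retry loops with a fixed batch of candidate-dependent checks. \citet{rajput2026} measure blind spots of real verifiers. These papers evaluate specified rules, whereas our lower bounds apply to every rule.

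\paragraph{Searching among many coins.}
For $d=1$ and point masses $G,H$, our problem is the quickest search of \citet{lai2011} and the most-biased-coin problem of \citet{ck2014}. For $d=1$ and $\psi=\kappa(1-\theta)$, it is simple-regret minimization in an infinite-armed Bernoulli bandit, a model introduced by \citet{berry1997}. In that case the exponent $\min(1,1/b)$ of Theorem~\ref{thm:endpoint} was obtained, up to polylogarithmic factors, by \citet[Cor.~1]{cv2015}, under a hard budget and without full knowledge of the reservoir. What Theorem~\ref{thm:endpoint} adds, for expected cost, is the exact order, the sharp constant and general $\Delta$. \citet{aziz2018} and \citet{gs2023} allow general scalar reservoirs and seek an arm near a top quantile. Theorems~\ref{thm:main} and~\ref{thm:exponent} treat vector latents and losses that need not be monotone, and we know of no counterpart to them in this literature.

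\paragraph{Techniques.}
Besides the tools credited above, the proof of \eqref{eq:upper} stops on a confidence sequence in the manner of \citet{dr1967}. The averaging over level sets in the proof of \eqref{eq:lower}, and the name capacity, are modelled on the capacitary inequalities of \citet{mazya2011}.

\section{Limitations and outlook}\label{sec:limits}

(1) Theorem~\ref{thm:main} has logarithmic slack and a factor $d$. We do not know whether the logarithm in \eqref{eq:lower} is needed. In Theorem~\ref{thm:endpoint} with $b<1$, and in Theorem~\ref{thm:interior}, we determine the order but not the constant.
(2) Our harnesses use $p_0$, $G$ and $H$. The lower bounds also apply when these are unknown, but learning tails from shallow logs is ill-posed \citep{han2026,singh2026}, and we do not analyse its cost.
(3) Cost is an expectation. To enforce a hard budget, abort each run at cost $2B$ and allow $\lceil\log_2(1/\delta)\rceil$ runs, returning any candidate if all are aborted. By Markov's inequality the excess is then at most $3\delta$, so the exponents carry over, though the constants need not.
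(4) Candidates are i.i.d., which describes a fixed prompt and excludes revising an answer in response to feedback.
(5) We report no experiments. Whether real verifier families fall in the range where disagreement is informative remains to be measured.

\appendix

\section{Deferred proofs}

\subsection{Lemma~\ref{lem:sens} (sensitivity)}\label{app:sens}
\begin{proof}
Run the test at $\theta$ and $\theta'$ with the same seed, generating verdicts from common uniform variables. While the runs agree, each call separates them with probability at most $\|\theta-\theta'\|$. Summing over the calls of the run at $\theta$ gives the first bound.

For the second, work under $\theta$ and abbreviate $\rho=\rho(\theta,\theta')$. Let $Y_n$ be the square root of the likelihood ratio of $\theta'$ to $\theta$ after $n$ calls, frozen once the test stops. A call to family $i$ multiplies it by a factor $\xi\ge0$. Writing $h=h(\theta_i,\theta_i')$, we have, conditionally on the past, $\E\xi=1-h^2/2$ and $\E\xi^2\le1$. Hence $\E(\xi-1)^2\le h^2$.

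Let $w(y)=y-\frac12(y-1)_+^2$ for $0\le y\le2$ and $w(y)=\frac32$ for $y\ge2$. Then $w$ is nondecreasing, $w(y)\le y$, and $w'$ is $1$-Lipschitz. For $y\le2$, Taylor's theorem gives
\[
\E\,w(y\xi)\ge w(y)-\tfrac12\big(yw'(y)+y^2\big)h^2\ge w(y)-2\rho^2 .
\]
For $y>2$ the final bound still holds, because $w(y\xi)\ge w(2\xi)$ and $w(y)=w(2)$. Summing over calls,
\[
\E Y_n\ge\E\,w(Y_n)\ge1-2\rho^2\tau(\theta).
\]
Let $p,p'$ be the probabilities of passing within $n$ calls at $\theta,\theta'$. Cauchy--Schwarz on that event and on its complement gives $\E Y_n\le\sqrt{pp'}+\sqrt{(1-p)(1-p')}=1-h(p,p')^2/2$. Thus $|\sqrt p-\sqrt{p'}|\le2\rho\sqrt{\tau(\theta)}$. Let $n\to\infty$.
\end{proof}

\subsection{Theorem~\ref{thm:main} (capacity law)}\label{app:main}
\begin{proof}
\emph{Finiteness.} By regularity of $\mu$, there are a compact $S\subseteq\{\psi\le\delta/2\}$ of positive mass and a relatively open $U\supseteq S$ with $\mu(U\setminus S)\le\delta\mu(S)/2$. For $R=U^c$ we have $\nu(R^c)\le\delta\mu(S)$ and $D\ge\rho(S,R)>0$.

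\emph{Proof of \eqref{eq:lower}.} Take a harness of cost $B$ and excess at most $\delta$, and its test from Lemma~\ref{lem:retry}. Note that $A\ge1/B$. For $0<t\le1$, let $S_t$ and $R_t$ be the closures of $\{\phi\ge t\}$ and $\{\phi\le t/4\}$, and let $D_t$ be the corresponding function $D$. If $\phi(\theta')\ge t$, $\phi(\theta'')\le t/4$ and $\tau(\theta)<\infty$, then Lemma~\ref{lem:sens} gives
\[
\tfrac12\sqrt t\le\sqrt{\phi(\theta')}-\sqrt{\phi(\theta'')}\le2\sqrt{\tau(\theta)}\,\big(\rho(\theta,\theta')+\rho(\theta,\theta'')\big).
\]
So $D_t^{-2}\le16\tau/t$, which is also true when one of the sets is empty. By \eqref{eq:retry},
\begin{equation}\label{eq:energy}
g+\int D_t^{-2}\,d\mu\le\frac{16BA}{t}.
\end{equation}
The layer-cake formula and $A\ge1/B$ give
\[
\int_{A/2}^1\mu(S_t)\,dt\ge\frac A2,\qquad
\int_0^1\nu(R_t^c)\,dt\le4\int\phi\,d\nu\le4\delta A,\qquad
\int_{A/2}^1\frac{dt}t\le\ln(2B).
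\]
Therefore some $t\in[A/2,1]$ satisfies
\[
\mu(S_t)\ge\frac{\nu(R_t^c)}{16\delta}+\frac{A}{4t\ln(2B)} .
\]
For this $t$ we have $\mu(S_t)>0$ and $\nu(R_t^c)\le16\delta\mu(S_t)$, and \eqref{eq:energy} gives $K(S_t,R_t)\le64B\ln(2B)$. Take the infimum over harnesses.

\emph{Proof of \eqref{eq:upper}.} Take a pair with $\nu(R^c)\le\delta\mu(S)$ and $K=K(S,R)<\infty$. Then $K\ge1/\mu(S)\ge1$. Set
\[
L=4\ln\frac{70dK}{\delta},\qquad N=\lceil32LK\rceil,\qquad r_n=\sqrt{L/n},\qquad\zeta=2dNe^{-L}.
\]
Since $N\le33LK$ and $L^2e^{-L/2}\le16/e^2$, we have $N\zeta\le4900\,dK^2e^{-L/2}\le\delta$. In particular $\zeta\le\delta\mu(S)/32$.

The test runs in rounds, calling each family once per round. Let $\hat\theta_n$ be the vector of acceptance frequencies after round $n$. Discard if $\rho(\hat\theta_n,S)\ge r_n$. Otherwise pass if $\rho(\hat\theta_n,R)\ge r_n$. If neither rule fires, continue, and discard a candidate that is still undecided after round $N$.

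The Bernoulli Kullback--Leibler divergence is at least $h^2$, so Chernoff's bound gives $\Prob\big(h(\hat\theta_{n,i},\theta_i)\ge r_n\big)\le2e^{-L}$. Thus, for each $\theta$, with probability at least $1-\zeta$ we have $\rho(\hat\theta_n,\theta)<r_n$ for all $n\le N$. On this event:
\begin{itemize}\itemsep0pt
\item if $\theta\in R$, the candidate is never passed;
\item if $\theta\in S$, the first rule never fires;
\item if neither rule fires in round $n$, then $D(\theta)<4r_n$, that is, $n<16L\,D(\theta)^{-2}$.
\end{itemize}
Hence every $\theta\in S$ with $D(\theta)^{-2}\le2K$ is passed on this event. By Markov's inequality, $\mu(D^{-2}>2K)\le\mu(S)/2$. It follows that
\[
A\ge\tfrac{31}{64}\mu(S),\qquad
\int\phi\,d\nu\le\nu(R^c)+\zeta\le\tfrac{33}{32}\delta\mu(S),
\]
\[
g+\int\tau\,d\mu\le g+d\Big(1+16L\int D^{-2}d\mu+N\zeta\Big)\le16dLK\mu(S).
\]
By \eqref{eq:retry}, the retry loop has excess at most $3\delta$ and cost at most $34dLK$. Let $K\downarrow\cK(\delta)$.

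The final assertion of the theorem follows from the two inequalities by inverting the monotone function $B^*$.
\end{proof}

\subsection{Theorem~\ref{thm:endpoint} (endpoint)}\label{app:endpoint}
\begin{proof}
Regard all functions as functions of $u$. Put $F(x)=\mu(u\le x)\sim cx^b/b$ and $W(x)=g+\int_{u>x}u^{-1}d\mu$. As $x\to0$, $W(x)$ converges if $b>1$, is $\sim c\ln(1/x)$ if $b=1$, and is $\asymp x^{b-1}$ if $b<1$. Consequently
\begin{equation}\label{eq:xB}
BF(x_B)\sim W(x_B)\quad\text{and}\quad1/x_B=o(B)\qquad\text{when }b\ge1 .
\end{equation}

\emph{Lower bound.} Take a test whose retry loop has cost at most $B$ and excess $\delta$. Let $M(x)=\sup_{u\le x}\phi(u)\le1$. For $u>x$, the first part of Lemma~\ref{lem:sens} gives $\tau(u)\ge(M(x)-\phi(u))/u\ge M(x)/u-\phi(u)/x$. Integrating yields $BA\ge M(x)W(x)-A/x$, so
\begin{equation}\label{eq:MA}
\frac{M(x)}{A}\le\frac{B+1/x}{W(x)} .
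\end{equation}
The hypotheses give $\psi(u)\ge(1-o(1))\kappa\min(u,x)^\Delta$ as $x\to0$, uniformly in $u$. Also
\[
\int\phi\min(u,x)^\Delta d\mu\ge Ax^\Delta-M(x)\int_{u\le x}(x^\Delta-u^\Delta)\,d\mu ,
\]
and the last integral is $\sim\frac{\Delta}{b+\Delta}x^\Delta F(x)$. Hence, uniformly over tests,
\begin{equation}\label{eq:bath}
\delta\ge(1-o(1))\,\kappa x^\Delta\Big[1-(1+o(1))\frac{\Delta}{b+\Delta}\cdot\frac{M(x)F(x)}{A}\Big].
\end{equation}
If $b\ge1$, take $x=x_B$. Then \eqref{eq:xB} and \eqref{eq:MA} give $M(x)F(x)/A\le1+o(1)$, and \eqref{eq:bath} is the claimed bound. If $b<1$, then \eqref{eq:MA} gives $M(1/B)/A=O(B^b)$. For a small fixed $\eta$ and $x=\eta/B$, monotonicity of $M$ gives $M(x)F(x)/A\le1$. So $\delta\gtrsim B^{-\Delta}$.

\emph{The all-accept rule.} Here $\phi=(1-u)^k$ and $\tau=\sum_{j<k}(1-u)^j$. Substituting $u=v/k$ gives $A\sim c\Gamma(b)k^{-b}$ and excess $\sim\kappa\frac{\Gamma(b+\Delta)}{\Gamma(b)}k^{-\Delta}$.

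If $b<1$, then $g+\int\tau\,d\mu\asymp k^{1-b}$. The cost is $\asymp k$, which settles this case. If $b\ge1$, then $g+\int\tau\,d\mu\sim W(1/k)$. Since $W$ is slowly varying, \eqref{eq:xB} shows that the deepest affordable cascade has $k\sim\Gamma(1+b)^{1/b}/x_B$. Thus
\[
\delta_{\rm all}(B)\sim\frac{\Gamma(1+b+\Delta)}{\Gamma(1+b)^{1+\Delta/b}}\cdot\frac{\kappa b}{b+\Delta}\,x_B^\Delta .
\]
The first factor exceeds $1$ because $t\mapsto\ln\Gamma(1+t)$ is strictly convex and vanishes at $0$.

\emph{Upper bound for $b\ge1$.} Fix $\eta\in(0,1)$. For small $x$, let $k=\lceil\eta/x\rceil$ and $n=\lceil1/(\eta x)\rceil$. Discard at any rejection among the first $k$ calls. Otherwise make $n$ further calls, and pass if at most $1/\eta$ of them reject. Then $\phi(xv)\le e^{-\eta v}$, and as $x\to0$,
\[
\phi(xv)\to\phi_\eta(v)=e^{-\eta v}\,\Prob\big(\mathrm{Poisson}(v/\eta)\le1/\eta\big).
\]
Write $\Phi_r=\int_0^\infty v^{r-1}\phi_\eta(v)\,dv$. Values of $u$ bounded away from $0$ contribute exponentially little, so dominated convergence gives
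\[
A\sim cx^b\Phi_b,\qquad\int\phi\,d\nu\sim c\kappa x^{b+\Delta}\Phi_{b+\Delta}.
\]
From $\tau\le\min(1/u,k)+n(1-u)^k$ we get $g+\int\tau\,d\mu\le W(x)+O_\eta(x^{b-1})\sim W(x)$.

Choose $x=\big(\frac{1+\eta}{b\Phi_b}\big)^{1/b}x_B$. By \eqref{eq:xB}, the cost is at most $(1+o(1))B/(1+\eta)$, which is below $B$ for large $B$. The excess is $\sim\kappa x^\Delta\Phi_{b+\Delta}/\Phi_b$. Finally let $\eta\downarrow0$. Then $\phi_\eta(v)\to\ind\{v<1\}$ for $v\ne1$, and Chernoff's bound gives $\phi_\eta(v)\le ve^{1-v}$ for $v\ge1$. So $\Phi_r\to1/r$, and the constant tends to $\kappa b/(b+\Delta)$.
\end{proof}

\subsection{Theorem~\ref{thm:interior} (interior)}\label{app:interior}
\begin{proof}
\emph{Lower bound.} Take a test with excess at most $\delta$, where $\delta$ is small. Put $w=C_1\sqrt\delta$ for a large constant $C_1$. By Markov's inequality, at least half of $A=\int\phi\,d\mu$ comes from $|\theta-\theta^*|\le w$. So some $\theta'$ in that interval has $\phi(\theta')\ge c_1A/w$, for a constant $c_1>0$.

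For a large constant $C_2$, the interval $|\theta-\theta^*|\le C_2w$ has mass at least $4w/c_1$. It therefore contains a point $\theta''$ with $\phi(\theta'')\le c_1A/(4w)$. This interval has $\rho$-diameter $O(w)$. At each of its points $\theta$, Lemma~\ref{lem:sens} gives
\[
\tfrac12\sqrt{c_1A/w}\le\sqrt{\phi(\theta')}-\sqrt{\phi(\theta'')}\le O(w)\sqrt{\tau(\theta)} .
\]
Thus $\tau\gtrsim A/w^3$ on a set of mass $\gtrsim w$, and $B\gtrsim w^{-2}\asymp1/\delta$.

\emph{Upper bound.} Let $N$ be a power of $2$ and put $w_n=2n^{-3/4}N^{1/4}$. After $n=1,2,4,\dots,N$ calls, discard if $|\hat\theta_n-\theta^*|>2w_n$. Pass a candidate that survives all these checks. If $|\theta-\theta^*|\le w_N=2N^{-1/2}$, Chebyshev's inequality bounds the discard probability by $\sum_n\sqrt{n/N}/16<1/2$. So $A\gtrsim N^{-1/2}$.

By Hoeffding's inequality, check $n$ is survived with probability at most $\exp\big(-2n(|\theta-\theta^*|-2w_n)_+^2\big)$. We have $\mu(|\theta-\theta^*|\le r)=O(r)$ and $n^{-1/2}\le w_n$, so this bound integrates to $O(w_n)$ against $\mu$. For $n=N$ it integrates to $O(N^{-3/2})$ against $\nu$. Hence $\int\tau\,d\mu=O(1+\sum_nnw_n)=O(\sqrt N)$, and \eqref{eq:retry} gives cost $O(N)$ and excess $O(1/N)$.
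\end{proof}

\subsection{Proposition~\ref{prop:hetero} (heterogeneous cascades)}\label{app:hetero}

Assumption~\ref{ass:tails} has two immediate consequences as $L\to\infty$.
\begin{itemize}\itemsep0pt
\item[(T1)] $\ln f_c(Ly)=-LI_c(y)+o(L)$, uniformly for $y$ in a bounded set.
\item[(T2)] For every $m$ there is an $M$ such that $\Prob(\|Z\|>ML)\le e^{-mL}$ in both classes, for large $L$.
\end{itemize}
The same holds for $\mu$, with $I=\min(I_\alpha,I_\beta)$. The region $\|Z\|\le ML$ has volume $e^{o(L)}$. So after truncating by (T2), the mass of a set is at most $e^{o(L)}$ times the supremum of the density on it.

\begin{proof}[Proof of Proposition~\ref{prop:hetero}]
Put $L=\ln k$. If $Z_i\ge y_iL$ for every called family, all calls accept with probability at least $e^{-2d}$. Integrating over a unit cube in this region, adjacent to $L$ times a minimizer, gives the lower bound by (T1).

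Fix a small $\eta>0$. If $Z_i\le(y_i-\eta)L$ for some called family, all calls accept with probability at most $\exp(-k^\eta/2)$. By (T1), (T2) and continuity of $I_c$, the remaining region has mass at most $k^{-b_c(y)+\omega+o(1)}$, where $\omega\to0$ as $\eta\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:exponent} (optimal exponent)}\label{app:exponent}
\begin{proof}
We first compare $\rho$ with clipped logits. If $\theta,\theta'$ have logits $z,z'$, possibly infinite, then for $s\ge0$,
\begin{equation}\label{eq:geom}
\rho(\theta,\theta')\ge\tfrac15e^{-s/2}\big\|[z]_s-[z']_s\big\|,
\qquad
[z]_s=[z']_s\ \Longrightarrow\ \rho(\theta,\theta')^2\le2e^{-s}.
\end{equation}
Indeed, $h$ is the chord length on the unit circle between the angles $\arcsin\sqrt{\theta_i}$ and $\arcsin\sqrt{\theta_i'}$, so it is at least $0.9$ times their difference. The angle has derivative $1/(4\cosh(z_i/2))\ge e^{-|z_i|/2}/4$ in $z_i$, which gives the first bound. The second follows from $h(t,1)^2\le2(1-t)$ and symmetry.

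\emph{Achievability.} There is nothing to prove if $\gamma=0$. Fix $x\in[-1,1]^d$ with $E(x)>0$. For a large integer $L$ and $s=0,1,\dots,L$, put
\[
S=\{\|[Z]_L-Lx\|\le1\},\qquad U_s=\{\|[Z]_s-[Lx]_s\|<2\},\qquad R=U_L^c .
\]
The set $S$ contains the unit neighbourhood of $Q_L(Lx)$. For large $L$, every finite point of $U_L$ lies within distance $2$ of that cell. So (T1) and (T2) give
\[
\mu(S)\ge e^{-LJ(x,1)-o(L)},\qquad G(R^c)\le e^{-LJ_\alpha(x,1)+o(L)} .
\]
Since $\eps_\infty\le q_0G(S)/\mu(S)\to0$, we have $\eps_\infty=0$ and $\nu=q_0G$. Thus $\nu(R^c)/\mu(S)\le e^{-LE(x)+o(L)}$.

Clipping is $1$-Lipschitz, so \eqref{eq:geom} gives $\rho(\theta,S)\ge e^{-s/2}/5$ outside $U_s$, and $D\ge\rho(S,R)\ge e^{-L/2}/5$ everywhere. The set $U_0$ is the whole cube. Considering the largest $s$ with $\theta\in U_s$, we obtain
\[
\int D^{-2}d\mu\le25\sum_{s=0}^Le^{s+1}\mu(U_s).
\]
Let $s'=(s-2)_+$. Every finite point of $U_s$ lies within distance $2$ of $Q_{s'}(Lx)$. This is trivial for $s\le2$. For $s>2$, a coordinate with $|Lx_i|<s'$ has $|Z_i-Lx_i|<2$, and one with $\pm Lx_i\ge s'$ has $\pm Z_i>s'-2$. Hence $\mu(U_s)\le e^{-LJ(x,s'/L)+o(L)}$ uniformly in $s$, and so $K(S,R)\le e^{LP(x)+o(L)}$.

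By \eqref{eq:upper}, some harness has cost at most $e^{LP(x)+o(L)}$ and error at most $e^{-LE(x)+o(L)}$. Taking the supremum over $x$ gives $\eps^*(B)\le B^{-\gamma+o(1)}$.

\emph{Converse.} We may assume $\eps_\infty=0$, since otherwise the lower bound is trivial. Then $\nu=q_0G$. By \eqref{eq:lower}, it suffices to show that, uniformly over pairs with $K=K(S,R)\le e^L$,
\begin{equation}\label{eq:goal}
G(R^c)/\mu(S)\ge e^{-(\gamma+o(1))L}.
\end{equation}
The open cube has full measure, and we use the coordinate $y=Z/L$ on it. By \eqref{eq:geom},
\begin{equation}\label{eq:cell}
\text{if }Q_s(y)\text{ meets both }S\text{ and }R,\text{ then }D^{-2}\ge e^{sL}/8\text{ throughout }Q_s(y).
\end{equation}

\emph{Step 1: choosing a piece of $S$.} Fix $\eta$ with $1/\eta$ a positive integer. Remove from $S$ the points with $D^{-2}>4K$; by Markov's inequality they have mass at most $\mu(S)/4$. Remove the points with $\|y\|>M$; since $\mu(S)\ge e^{-L}$, (T2) gives a fixed $M$ for which they have mass at most $\mu(S)/4$. Remove also the null set of points with a coordinate in $\eta\mathbb Z$.

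For each remaining $y$, let $t(y)$ be the least $t\in\{0,\eta,\dots,2\}$ with $Q_t(y)\cap R=\emptyset$. It exists by \eqref{eq:cell}, because $e^{2L}/8>4K$ for large $L$. It is measurable because the clipped image of $R$ is $\sigma$-compact. Sort the remaining points by $t(y)$ and by the open cube of the $\eta$-grid that contains them. The number of classes does not depend on $L$ or on the pair. So some class $V$ has $\mu(V)\ge c_\eta\mu(S)$, with $c_\eta>0$ depending on neither. Let $t$ be its level, fix $x\in V$, and let $v>0$ be its volume in the coordinate $Z$.

\emph{Step 2: translating the piece within its cells.} Fix a grid value $s\le t$ and a class $c$. Let $w$ minimize $I_c$ on $Q_s(x)$. Since $I_c(w)\le I_c(x)$, the point $w$ lies in a fixed bounded set. Put $\sigma_i=\sgn x_i$ if $|x_i|>s$ and $\sigma_i=0$ otherwise, and define
\[
y'=y+w-x+\eta\sigma,\qquad V_{s,c}=\{y':y\in V\}.
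\]
Then $\|y'-w\|\le2\eta$. Also $y'\in Q_s(y)$, which is trivial for $s=0$. For $s>0$, a coordinate with $|x_i|<s$ has $w_i=x_i$ and is not moved. A coordinate with $x_i>s$ has $y_i>s$, since $x$ and $y$ share a grid cube, and $y_i'\ge w_i\ge s$. The case $x_i<-s$ is symmetric.

Translation preserves volume, and $I(x)\ge J(x,t)$. By (T1) and uniform continuity on bounded sets, there is $\omega=\omega(\eta)>0$, tending to $0$ with $\eta$, such that for large $L$
\[
\mu(S)\le\mu(V)/c_\eta\le v\,e^{-L(J(x,t)-\omega)},\qquad
\Prob(V_{s,c}\mid\text{class }c)\ge v\,e^{-L(J_c(x,s)+\omega)} .
\]

\emph{Step 3: comparing error and cost.} By the definition of $t$, the set $V_{t,\alpha}$ is disjoint from $R$. Hence
\begin{equation}\label{eq:err}
G(R^c)/\mu(S)\ge e^{-L(J_\alpha(x,t)-J(x,t)+2\omega)} .
\end{equation}
If $t=0$, both $J$ terms vanish. Suppose $t>0$. For each grid value $s<t$, minimality of $t$ and \eqref{eq:cell} give $D^{-2}\ge e^{sL}/8$ on $V_{s,c}$. Choosing $c$ with $J_c(x,s)=J(x,s)$, we find for large $L$ that
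\[
e^L\ge K\ge e^{L(s+J(x,t)-J(x,s)-3\omega)} .
\]
Since $J(x,\cdot)$ is nondecreasing, rounding $s$ down to a grid value below $t$ gives
\[
\sup_{0\le s\le t}\{s+J(x,t)-J(x,s)\}\le1+3\omega+\eta .
\]
By homogeneity, the left side equals $tP(x/t)$, and $J_\alpha(x,t)-J(x,t)=tE(x/t)$. Therefore $J_\alpha(x,t)-J(x,t)\le\gamma(1+3\omega+\eta)$. Insert this in \eqref{eq:err}, let $L\to\infty$, and then let $\eta\to0$. This proves \eqref{eq:goal}.

\emph{Positivity.} If $I_\alpha\le I_\beta$ everywhere, then $E\equiv0$. If $I_\alpha(z)>I_\beta(z)$, rescale $z$ to have norm below $1$. Then $Q_1(z)=\{z\}$ and $E(z)>0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aksu(2026)]{aksu2026}
H.~Aksu. Odds Law: The decomposition algebra on how intelligence organizes itself to solve difficult problems reliably. arXiv:2606.15712, 2026.

\bibitem[Aziz et~al.(2018)]{aziz2018}
M.~Aziz, J.~Anderton, E.~Kaufmann, and J.~Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. arXiv:1803.04665, 2018.

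\bibitem[Berry et~al.(1997)]{berry1997}
D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath, and L.~A. Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics}, 25(5):2103--2116, 1997.

\bibitem[Bonald and Prouti\`ere(2013)]{bp2013}
T.~Bonald and A.~Prouti\`ere. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. In \emph{NeurIPS}, 2013.

\bibitem[Carpentier and Valko(2015)]{cv2015}
A.~Carpentier and M.~Valko. Simple regret for infinitely many armed bandits. In \emph{ICML}, 2015. arXiv:1505.04627.

\bibitem[Chandrasekaran and Karp(2014)]{ck2014}
K.~Chandrasekaran and R.~Karp. Finding a most biased coin with fewest flips. In \emph{COLT}, 2014. arXiv:1202.3639.

\bibitem[Darling and Robbins(1967)]{dr1967}
D.~A. Darling and H.~Robbins. Confidence sequences for mean, variance, and median. \emph{Proceedings of the National Academy of Sciences}, 58(1):66--68, 1967.

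\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

\bibitem[Gong and Sellke(2023)]{gs2023}
X.-Y. Gong and M.~Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

\bibitem[Han(2026)]{han2026}
J.~Han. Partially correlated verifier cascades in LLM harnesses: Concave log-odds, polynomial reliability, and blind-spot ceilings. arXiv:2607.13918, 2026.

\bibitem[Iyengar(2026)]{iyengar2026}
S.~Iyengar. Sample, mix, or verify? Allocating test-time compute under imperfect verifiers. arXiv:2610.23255, 2026.

\bibitem[Jayram(2009)]{jayram2009}
T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX--RANDOM}, 2009.

\bibitem[Lai et~al.(2011)]{lai2011}
L.~Lai, H.~V. Poor, Y.~Xin, and G.~Georgiadis. Quickest search over multiple sequences. \emph{IEEE Transactions on Information Theory}, 57(8):5375--5386, 2011.

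\bibitem[Lee and Valiant(2021)]{lv2021}
J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021. arXiv:1904.09228.

\bibitem[Liu(2026)]{liu2026}
Y.~Liu. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592, 2026.

\bibitem[Maz'ya(2011)]{mazya2011}
V.~Maz'ya. \emph{Sobolev Spaces}. Springer, second edition, 2011.

\bibitem[Nolde and Wadsworth(2022)]{nw2022}
N.~Nolde and J.~L. Wadsworth. Linking representations for multivariate extremes via a limit set. \emph{Advances in Applied Probability}, 54(3):688--717, 2022.

\bibitem[Rajput et~al.(2026)]{rajput2026}
D.~Rajput, N.~Chauhan, and S.~Kosaraju. Cheap verifiers, large blind spots: Measuring the reliability cost of cost-saving cascades. arXiv:2609.01345, 2026.

\bibitem[Singh and Singh(2026)]{singh2026}
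P.~Singh and P.~Singh. What fixed-rollout pass@$k$ evaluations can identify. arXiv:2609.09245, 2026.

\bibitem[Wald(1945)]{wald1945}
A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\bibitem[Zhao et~al.(2026)]{zhao2026}
Z.~Zhao et~al. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488, 2026.

\end{thebibliography}

\end{document}
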